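\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand\C{\mathbb{C}}
\newcommand\R{\mathbb{R}}
\newcommand\Ot{\mathcal{O}_2}
\newcommand\calR{\mathcal{R}}
\newcommand\eps{\varepsilon}
\newcommand\id[1]{\langle #1\rangle}
\newcommand\ex{\precsim_s}

\title{Positivstellens\"atze with One Square per Constraint in $C^*$-Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{46L05, 46L35, 14P10, 13J30}
\keywords{Positivstellensatz, hermitian squares, purely infinite $C^*$-algebras, Cuntz comparison, commutator ideal}

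\begin{document}

\begin{abstract}
The Positivstellens\"atze of Fischer, recently axiomatised by Kim, Gehret, Ma and Mare\v{c}ek, multiply each constraint by a single square. Certificates of this shape already fail for $2\times2$ matrices. We determine the unital complex $C^*$-algebras in which they exist. The strict Positivstellensatz holds if and only if the commutator ideal is purely infinite and every finite projection in every quotient is abelian. Nonnegativity can always be certified without a denominator if and only if the commutator ideal is purely infinite and the closed ideals satisfy the ascending chain condition. The weak Positivstellensatz, whose denominator has the same kernels as the objective, lies strictly between these two properties. We show that it is equivalent to an exact comparison property of positive elements, and we characterise it structurally for algebras without characters and for algebras of real rank zero. Whenever the commutator ideal is purely infinite, two squares per constraint suffice for both the strict and the weak certificate. Witnesses given by parameter-free terms in the data exist only in the commutative case.
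\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $g,f_1,\ldots,f_k$ be continuous real functions, with $g$ positive wherever all the $f_i$ are nonnegative. Then $g=t_0^2+\sum_it_i^2f_i$ for suitable continuous $t_i$. If $g$ is only nonnegative there, the same holds for $p^2g$, where $p$ has the same zeros as $g$. Fischer \cite{Fi} constructed such certificates explicitly, and Kim, Gehret, Ma and Mare\v{c}ek \cite{KGMM} proved them for all function algebras satisfying a short list of axioms. They point out that each constraint carries one square instead of a sum of squares \cite[Remark~4.3]{KGMM}, and they propose looking for noncommutative analogues \cite[Section~10]{KGMM}.

A $C^*$-algebra has positive parts, square roots and inverses of strictly positive elements, so it is a natural place to look. The certificate then reads
\[
g\ =\ t_0^*t_0+\textstyle\sum_{i=1}^k t_i^*f_it_i .
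\]
We ask in which $C^*$-algebras such certificates exist. Two observations frame the question.
\begin{enumerate}
\item[(i)] They do not exist in $M_2(\C)$. If $g=-1$ and $-f_1$ is a projection of rank one, the constraint is infeasible, but $t_1^*f_1t_1$ has rank at most one.
\item[(ii)] They do exist in the Cuntz algebra $\Ot$, where no such count of ranks is possible: every nonzero positive $b$ satisfies $x^*bx=1$ for some $x$.
\end{enumerate}
Thus the certificates occur at two opposite ends of the theory, the commutative and the purely infinite. The problem is to decide how the two can be combined in one algebra. One might expect that every extension of a commutative algebra by a purely infinite ideal will do. This is false, and the strict and weak theorems turn out to require different additional conditions.

\subsection{Contributions and organization}
Section~\ref{sec:setup} formulates the strict, the weak and the denominator-free Positivstellensatz for a unital $C^*$-algebra. In Section~\ref{sec:main} we give necessary and sufficient structural conditions for the first and the third (Theorems~\ref{thm:strict} and~\ref{thm:free}). For the weak one we give a comparison criterion in general, and structural conditions in three classes of algebras (Theorem~\ref{thm:weak}). No separability, nuclearity or exactness is assumed. The examples of Section~\ref{sec:examples} show that the three properties are distinct, and that none follows from pure infiniteness of the commutator ideal. Section~\ref{sec:algebraic} deduces which Archimedean quadratic modules admit algebraic certificates of lower bounds with one square per additional constraint. Sections~\ref{sec:proofs} and~\ref{sec:verification} contain the proofs.

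\section{Background}\label{sec:background}

In Putinar's theorem \cite{Pu} each constraint is multiplied by a sum of squares. Its noncommutative versions are due to Helton and McCullough \cite{HM} for free polynomials and to Scherer and Hol \cite{SH} for matrix polynomials; see also \cite{KS}, and \cite{Ci,Oz} for general Archimedean quadratic modules. In these theorems a constraint $f$ enters through a sum $\sum_jt_j^*ft_j$ of unspecified length. For linear matrix inequalities in free variables there are bounds on the size of a certificate, which depend on the degree; see \cite{JKM} for a recent version. Single squares appear for commutative algebras of definable or differentiable functions in \cite{AAB,Fi}, and axiomatically in \cite{KGMM}.

The closest work on the side of operator algebras is that of Kirchberg and R{\o}rdam \cite{KR}, who extended Cuntz's notion of pure infiniteness \cite{Cu} to non-simple algebras. Their definition has two clauses: Cuntz comparison is determined by the ideals, and there are no characters. An elementary argument shows that the strict Positivstellensatz is equivalent to the first clause alone (Lemma~\ref{lem:dictionary}). For algebras without characters it is therefore a reformulation of their definition. The substance of Theorem~\ref{thm:strict} is the description of the algebras that satisfy the first clause when characters are allowed, which we have not found in the literature.

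The weak Positivstellensatz corresponds to Blackadar's finer comparison relation, studied in \cite{ORT}. Our proofs also borrow two devices. One is the use of pairs of orthogonal equivalent elements, familiar from work on the global Glimm property \cite{KR2,TV}. The other is the ideal of elements absorbed by a given element \cite[Section~3]{KR}.

\section{The setting}\label{sec:setup}

\emph{Throughout, $A$ is a unital complex $C^*$-algebra, and $J$ is its commutator ideal}, that is, the closed ideal generated by all $xy-yx$. Ideals are closed and two-sided, and hereditary subalgebras are closed. A character is a nonzero homomorphism to $\C$. The algebra $J$ has no characters, since one would extend to a character of $A$, and those vanish on $J$.

\subsection{The three properties}

For self-adjoint $g,f_1,\ldots,f_k\in A$, the \emph{feasible set} $F$ consists of the irreducible representations $\pi$ of $A$ with $\pi(f_i)\geq0$ for all $i$. We write $g\geq0$ on $F$ if $\pi(g)\geq0$ for all $\pi\in F$, and $g>0$ on $F$ if these operators are moreover invertible. Each of the following properties is required for all $k\geq1$ and all such data.
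\begin{enumerate}
\item[(sP)] If $g>0$ on $F$, then $g=t_0^*t_0+\sum_it_i^*f_it_i$ with $t_0,\ldots,t_k\in A$ and $t_0$ invertible.
\item[(wP)] If $g\geq0$ on $F$, then $pgp=t_0^*t_0+\sum_it_i^*f_it_i$ with $p,t_0,\ldots,t_k\in A$, where $p\geq0$ and $\ker\pi(p)=\ker\pi(g)$ for every representation $\pi$.
\item[(nP)] If $g\geq0$ on $F$, then $g=t_0^*t_0+\sum_it_i^*f_it_i$ with $t_0,\ldots,t_k\in A$.
\end{enumerate}
Each conclusion implies its hypothesis. For (wP) the reason is that the range of $\pi(p)$ is dense in $(\ker\pi(g))^\perp$. We say that a property holds \emph{with $N$ squares} if it holds after $t_i^*f_it_i$ is replaced by $\sum_{j=1}^Nt_{ij}^*f_it_{ij}$.

For $A=C(X)$ the condition on kernels says that $p$ and $g$ have the same zeros. In that case (sP) and (wP) hold by \cite[Theorems~4.1 and~4.2, Proposition~5.2]{KGMM}.

\subsection{Comparison and pure infiniteness}

We write $\id S$ for the ideal generated by $S\subseteq A$. For $b\in A_+$ we have the hereditary subalgebras
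\[
A_b:=\overline{bAb},\qquad b^\perp:=\{y\in A:yb=by=0\}.
\]
A self-adjoint $g$ has positive and negative parts $g_\pm\geq0$, with $g=g_+-g_-$. For $a,b\in A_+$ we write
\begin{itemize}
\item $a\precsim b$ if $x_n^*bx_n\to a$ for some sequence $x_n\in A$ (Cuntz comparison);
\item $a\ex b$ if $a=x^*x$ for some $x\in A$ with $xx^*\in A_b$ (Blackadar's, or \emph{exact}, comparison).
\end{itemize}
Direct sums $a\oplus b$ are compared in matrix algebras over $A$. A projection $p$ is \emph{finite} if every isometry of $pAp$ is unitary, \emph{infinite} otherwise, and \emph{abelian} if $pAp$ is commutative.

A $C^*$-algebra is \emph{purely infinite} if it has no characters and $a\in\id b$ implies $a\precsim b$ for all positive $a,b$ \cite[Definition~4.1]{KR}. We include the zero algebra. We use the following results from \cite[Section~4]{KR}.
\begin{enumerate}
\item[(I1)] In a purely infinite algebra, $b\oplus b\precsim b$ for all $b\geq0$. In particular, every projection contains two orthogonal subprojections equivalent to itself, and every nonzero projection is infinite.
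\item[(I2)] Hereditary subalgebras and quotients of purely infinite algebras are purely infinite.
\item[(I3)] $B\otimes\mathcal O_\infty$ is purely infinite for every $B$. Since $\Ot\cong\Ot\otimes\mathcal O_\infty$, so is $C_0(U,\Ot)$ for every locally compact Hausdorff space $U$.
\end{enumerate}

\section{Main results}\label{sec:main}

\begin{theorem}[Strict Positivstellensatz]\label{thm:strict}
The following are equivalent.
\begin{enumerate}
\item $A$ satisfies \textup{(sP)}.
\item For all $a,b\in A_+$, if $a\in\id b$ then $a\precsim b$.
\item $J$ is purely infinite, and every finite projection in every quotient of $A$ is abelian.
\end{enumerate}
If $A$ has real rank zero, these conditions hold if and only if $J$ is purely infinite.
\end{theorem}

\begin{theorem}[Weak Positivstellensatz]\label{thm:weak}
The algebra $A$ satisfies \textup{(wP)} if and only if $a\in\id b$ implies $a\ex b$ for all $a,b\in A_+$. Moreover:
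\begin{enumerate}
\item Suppose that $A$ has no characters, or that the ideals of $J$ satisfy the ascending chain condition. Then \textup{(wP)} holds if and only if $J$ is purely infinite.
\item Suppose that $A$ has real rank zero. Then \textup{(wP)} holds if and only if $J$ is purely infinite and
\begin{enumerate}
\item[$(*)$] for every projection $p\in A$ and every positive $c\in\id p$ with $cp=0$, there is a projection $e\in pJp$ with $c\in\id e$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{theorem}[Positivstellensatz without denominators]\label{thm:free}
The algebra $A$ satisfies \textup{(nP)} if and only if $J$ is purely infinite and the ideals of $A$ satisfy the ascending chain condition.
\end{theorem}

Together the theorems give
\begin{equation}\label{eq:chain}
\text{(nP)}\ \Longrightarrow\ \text{(wP)}\ \Longrightarrow\ \text{(sP)}\ \Longrightarrow\ J\text{ is purely infinite}.
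\end{equation}
None of these implications can be reversed (Section~\ref{sec:examples}). The last two gaps are closed by one more square.

\begin{proposition}\label{prop:two}
If $J$ is purely infinite, then \textup{(sP)} and \textup{(wP)} hold with two squares.
\end{proposition}

\begin{remark}[The form of the multipliers]
In the commutative case the $t_i$ can be taken nonnegative. In general they cannot even be taken normal. For example, in $\Ot$ let $g=-1$ and $f_1=-e$, with $e\neq0,1$ a projection. A certificate gives $t_1^*t_1\geq t_1^*et_1\geq1$. A normal $t_1$ would be invertible, and then so would $e$.
\end{remark}

\subsection{Universal terms}

The witnesses in \cite{KGMM} are fixed terms evaluated at the data. A term built from scalars, the $*$-algebra operations, inverses and continuous functional calculus takes its value in the unital $C^*$-algebra generated by its arguments. This feature of the commutative theory does not extend to any other $C^*$-algebra.

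\begin{proposition}\label{prop:terms}
If $A$ is not commutative, there are $g,f_1\in A$ with $g>0$ on $F$ that have no strict or weak certificate with witnesses in $C^*(1,g,f_1)$, whatever the number of squares.
\end{proposition}

\subsection{The idea of the proofs}

As in \cite[Definition~4.6]{KGMM}, we first merge the constraints into one element, here
\begin{equation}\label{eq:b}
b:=-\sum_i(f_i)_-\,f_i\,(f_i)_-=\sum_i(f_i)_-^3 .
\end{equation}
The negative part of $g$ lies in $\id b$, and a certificate amounts to moving it into $A_b$. Modulo $J$ nothing needs to be moved, so only an error term in $J$ remains. Pure infiniteness lets us set aside a part of $A_b$ to receive this error. However, cutting out that part creates a new error, in general in a larger ideal.

To stop this regress we use the part of the spectrum of $b$ in $(0,\eps)$, which can be given up at little cost. Modulo the ideal that this part generates, $b$ has a support projection. There the hypothesis on finite projections lets us cut along a projection, which creates no error. The error made in lifting the cut then lies in the ideal where space was available.

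\section{Examples}\label{sec:examples}

The claims of this section are verified in Section~\ref{sec:verification}.

\begin{example}[Extensions by a simple ideal]\label{ex:simple}
Every unital purely infinite algebra satisfies (sP) and (wP). So does every unital $A$ with a simple purely infinite ideal whose quotient is a commutative algebra $C(X)$. In the second case, (nP) holds if and only if $X$ is finite. The algebras $C([0,1])$ and $C([0,1],\Ot)$ satisfy (wP) but not (nP).
\end{example}

\begin{example}[An obstruction from connectedness]\label{ex:XY}
Let $X$ be a compact Hausdorff space, let $Y\subseteq X$ be closed, and put
\[
A:=\{h\in C(X,\Ot):h(y)\in\C1\text{ for all }y\in Y\}.
\]
Then $J$ is purely infinite. The algebra $A$ satisfies (sP) if and only if no connected component of $X$ meets both $Y$ and $X\setminus Y$. Thus for $X=[0,1]$ and $Y=\{0\}$ exactly two squares are needed, although one suffices in each fibre.
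\end{example}

\begin{example}[Strict but not weak]\label{ex:sequences}
Let $A$ be the algebra of sequences in $M_2(\Ot)$ that converge in norm to a diagonal matrix with entries in $\C1$. Then $A$ has real rank zero and satisfies (sP), but not (wP).
\end{example}

\section{Algebraic certificates of lower bounds}\label{sec:algebraic}

Let $\calR$ be a unital complex $*$-algebra, and let $M$ be an Archimedean quadratic module with $-1\notin M$. Thus $M$ is a set of hermitian elements that contains $1$ and is closed under sums and the maps $m\mapsto x^*mx$, and each $x\in\calR$ satisfies $n-x^*x\in M$ for some integer $n$. Let $C^*(M)$ be the Hausdorff completion of $\calR$ for the seminorm $\sup_\pi\|\pi(x)\|$, where $\pi$ runs over the unital representations with $\pi(M)\geq0$. These are exactly the unital representations of $C^*(M)$. The Archimedean Positivstellensatz \cite{Ci,Oz} states that a hermitian element of $\calR$ lies in $M$ if its image in $C^*(M)$ is positive and invertible.

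For hermitian $g,f_1,\ldots,f_k\in\calR$ put
\[
g^\star:=\inf\{(\pi(g)\xi,\xi):\ \pi(M)\geq0,\ \pi(f_i)\geq0\text{ for all }i,\ \|\xi\|=1\}\in\R\cup\{+\infty\}.
\]

\begin{corollary}\label{cor:algebraic}
The following are equivalent.
\begin{enumerate}
\item For all such data and every real $L<g^\star$, there are $t_1,\ldots,t_k\in\calR$ with $g-L-\sum_it_i^*f_it_i\in M$.
\item The commutator ideal of $C^*(M)$ is purely infinite, and every finite projection in every quotient of $C^*(M)$ is abelian.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (2). By Theorem~\ref{thm:strict} there are $t_i\in C^*(M)$ that make $g-L-\sum_it_i^*f_it_i$ positive and invertible. This is an open condition, so the $t_i$ can be taken from $\calR$. The Archimedean Positivstellensatz gives (1).

Assume (1). Let $a,b\in C^*(M)$ be positive with $a\in\id b$, and let $\eps>0$. By (C4) below, $(a-\eps)_+\in\id{(b-\delta)_+}$ for some $\delta>0$. By density there are hermitian $f,g\in\calR$ whose images satisfy
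\[
-b\leq f\leq\delta-b,\qquad 2\eps-a\leq g\leq3\eps-a .
\]
If $\pi(f)\geq0$, then $\pi(b)\leq\delta$, so $\pi(a)\leq\eps$ and $\pi(g)\geq\eps$. Hence (1) applies with $L=0$ and yields $a-3\eps\leq t^*bt$. Conjugating by $u:=(a-3\eps)_+$ gives $u^3\leq(tu)^*b(tu)$, so $u\precsim b$. Letting $\eps\to0$ gives $a\precsim b$, and Theorem~\ref{thm:strict} gives (2).
\end{proof}

For instance, let $\calR$ consist of the $*$-polynomials in two Cuntz isometries and central hermitian variables $x_1,\ldots,x_n$, and let $M$ be generated by $1-\sum_jx_j^2$. Then $C^*(M)$ is the algebra of continuous $\Ot$-valued functions on the ball. So one polynomial square per additional constraint suffices, whatever $n$ and the degrees of the data.

\section{Proofs of the Positivstellens\"atze}\label{sec:proofs}

\subsection{Standard facts}

Let $a,b\in A_+$, $x\in A$ and $\eps>0$, and let $B\subseteq A$ be a hereditary subalgebra. For (C1) and (C2) see \cite[Section~2]{KR} and \cite[Proposition~2.4]{Ro}. Fact (C3) follows from the polar decomposition in $A^{**}$. The others belong to the basic theory of $C^*$-algebras \cite{Pe}.
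\begin{enumerate}
\item[(C1)] The relation $\precsim$ is transitive and compatible with $\oplus$, and $\{a:a\precsim b\}$ is closed. If $a\in A_b$, then $a\precsim b$. Also $x^*bx\precsim b$ and $x^*x\precsim xx^*$, so $\ex$ implies $\precsim$. Finally $a+b\precsim a\oplus b$, and the reverse relation holds if $ab=0$.
\item[(C2)] If $a\precsim b$, then $(a-\eps)_+\ex b$. In particular, a projection $p\precsim b$ is equivalent to a projection in $A_b$.
\item[(C3)] If $a\ex b$, then $a'\ex b$ for every positive $a'\in A_a$. For $\lambda\geq0$, the elements $(x^*x-\lambda)_+$ and $(xx^*-\lambda)_+$ generate the same ideal.
\item[(C4)] If $S\subseteq A_+$, each positive element of $\id S$ is a limit of finite sums $\sum_jy_j^*s_jy_j$ with $s_j\in S$. If $a\in\id B$, then $a\in\id h$ for some $h\in B_+$. If $a\in\id b$, then $(a-\eps)_+\in\id{(b-\delta)_+}$ for some $\delta>0$.
\item[(C5)] The set $\{x:xx^*\in B\}$ is the closed right ideal $\overline{BA}$. The ideals of $B$ are the sets $B\cap I$ with $I$ an ideal of $A$, and $\id{B\cap I}=\id B\cap I$.
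\item[(C6)] If every state that vanishes at $b$ vanishes at $a$, then $a\in A_b$.
\end{enumerate}
We also use Kaplansky's observation that a noncommutative $C^*$-algebra contains an element $x$ with $x^2=0$ and $\|x\|=1$.

\subsection{Certificates and comparison}

Given the data, define $b$ by \eqref{eq:b}. Then $F$ is the set of irreducible representations that vanish on $\id b$. For $x\in A$, the multipliers $t_i:=(f_i)_-x$ satisfy
\begin{equation}\label{eq:t}
\textstyle\sum_it_i^*f_it_i=-x^*bx .
\end{equation}

\begin{lemma}\label{lem:dictionary}
Let $N\geq1$.
\begin{enumerate}
\item Suppose that, for every $b\in A_+$, each positive element of $\id b$ is a sum of $N$ positive elements $a_j\precsim b$. Then \textup{(sP)} holds with $N$ squares.
\item If the same is true with $a_j\ex b$, then \textup{(wP)} holds with $N$ squares.
\end{enumerate}
For $N=1$ both converses hold.
\end{lemma}

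\begin{proof}
(1) Let $g>0$ on $F$. The least point of the spectrum of a self-adjoint element is its value at a pure state. Hence $g\geq2\eps$ in $A/\id b$ for some $\eps>0$. Then $a:=(2\eps-g)_+$ lies in $\id b$, and $g+a\geq2\eps$. Choose $x_1,\ldots,x_N$ with $\|a-\sum_jx_j^*bx_j\|<\eps$. Then $g+\sum_jx_j^*bx_j\geq\eps$. Take its square root as $t_0$ and apply \eqref{eq:t} to each $x_j$.

(2) Let $g\geq0$ on $F$, so that $g_-\in\id b$. Write $g_-=\sum_jx_j^*x_j$ with $x_jx_j^*\in A_b$, and put $m:=\sum_jx_j^*bx_j$. In any representation, the range of $\pi(x_j)$ is orthogonal to $\ker\pi(b)$, by (C5). Hence
\[
\ker\pi(m)=\textstyle\bigcap_j\ker\pi(x_j)=\ker\pi(g_-).
\]
Since $m\leq\|b\|g_-$, we have $m^{1/2}g_+=0$. Choose $\lambda>0$ with $\lambda^2\|g_-\|\leq1$, and put $p:=g_++\lambda m^{1/2}$. Then $\ker\pi(p)=\ker\pi(g)$, and
\[
pgp=g_+^3-\lambda^2m^{1/2}g_-m^{1/2}\geq-m .
\]
Take $t_0:=(pgp+m)^{1/2}$ and apply \eqref{eq:t}.

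For the converses, let $a,b\in A_+$ with $a\in\id b$, and take the single constraint $f_1=-b$. Property (sP) for $g=\eps-a$ gives $a-\eps\leq t^*bt$. With $u:=(a-\eps)_+$ we get $u^3\leq(tu)^*b(tu)$. So $u\precsim b$ for every $\eps>0$, and $a\precsim b$.

Property (wP) for $g=-a$ gives $pap\leq t^*bt$, where $\ker\pi(p)=\ker\pi(a)$ for all $\pi$. If $\pi(t^*bt)\xi=0$, then $\pi(a)\pi(p)\xi=0$, so $\pi(p)^2\xi=0$, and so $\pi(a)\xi=0$. By (C6), $a\in A_{t^*bt}$. The element $b^{1/2}t$ shows that $t^*bt\ex b$, and (C3) gives $a\ex b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:terms}]
Take $x$ with $x^2=0$ and $\|x\|=1$, and put $g:=\frac12-x^*x$ and $f_1:=-xx^*$. Every $\pi\in F$ vanishes at $x$, so $g>0$ on $F$. Since $x^*x$ and $xx^*$ are orthogonal, $C^*(1,g,f_1)$ is commutative and has a character $\chi$ with $\chi(g)=-\frac12$ and $\chi(f_1)=0$. Applying $\chi$ excludes a strict certificate. In a weak certificate it forces $\chi(p)=0$. Extend $\chi$ to a state of $A$. Its cyclic vector then lies in $\ker\pi(p)$ but not in $\ker\pi(g)$, a contradiction.
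\end{proof}

\subsection{Exact comparison in the commutator ideal}

The first lemma sets aside a part of a hereditary subalgebra so that the rest still generates the same ideal.

\begin{lemma}\label{lem:room}
Let $J$ be purely infinite, let $H\subseteq J$ be hereditary, let $d\in\id H$ be positive, and let $\eps>0$. There is $r\in H_+$ such that $(d-\eps)_+\in\id r$ and
\[
\id{B\cap r^\perp}=\id B\qquad\text{for every hereditary subalgebra $B$ with }H\subseteq B\subseteq A.
\]
\end{lemma}

\begin{proof}
By (C4) there are $h\in H_+$ and $\delta>0$ with $(d-\eps)_+\in\id{(h-2\delta)_+}$. Apply (C2) in $M_2(A)$ to the relation $h\oplus h\precsim h\oplus0$ from (I1). This gives $x_1,x_2\in A$ with
\[
x_1^*x_1=x_2^*x_2=(h-\delta)_+,\qquad x_1^*x_2=0,\qquad c_i:=x_ix_i^*\in H .
\]
Put $r:=(c_1-\delta)_+$. By (C3), $\id r=\id{(h-2\delta)_+}$.

Let $I:=\id{B\cap r^\perp}$. Since $c_1c_2=0$, we have $c_2\in I$. Since $\id{c_1}=\id{c_2}$, also $c_1\in I$. Put $u:=\min(c_1/\delta,1)\in H\cap I$, so that $(1-u)r=0$. Every $y\in B$ is congruent modulo $I$ to $(1-u)y(1-u)\in B\cap r^\perp$. Hence $B\subseteq I$.
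\end{proof}

The next lemma may be known to specialists. We include its short proof.

\begin{lemma}\label{lem:exact}
Let $J$ be purely infinite, let $B\subseteq A$ be hereditary, and let $a\in J\cap\id B$ be positive. Then $a=x^*x$ for some $x$ with $xx^*\in B\cap J$.
\end{lemma}

\begin{proof}
We may assume $\|a\|\leq1$. Put $H_1:=B\cap J$, so that $a\in\id{H_1}$ by (C5). Given $H_n$ with $a\in\id{H_n}$, Lemma~\ref{lem:room} provides a positive $r_n\in H_n$ such that $(a-2^{-n-1})_+\in\id{r_n}$ and such that $H_{n+1}:=H_n\cap r_n^\perp$ still generates an ideal containing $a$. The elements $r_n$ are pairwise orthogonal.

Pure infiniteness and (C2) give $(a-2^{-n})_+\ex r_n$. By (C3) there are $x_n$ with
\[
x_n^*x_n=(a-2^{-n})_+-(a-2^{-n+1})_+,\qquad x_nx_n^*\in A_{r_n}.
\]
Then $\|x_n\|\leq2^{-n/2}$, and $x_n^*x_m=0$ for $n\neq m$. So $x:=\sum_{n\geq1}x_n$ converges and satisfies $x^*x=a$. By (C5), $xx^*\in H_1$.
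\end{proof}

\begin{lemma}[cf.\ {\cite[Proposition~1.5.10]{Pe}}]\label{lem:lift}
Let $B\subseteq A$ be hereditary, and let $a\in\id B$ be positive. Then $a=y^*y+c$, where $yy^*\in B$ and $c$ is a positive element of $J\cap\id B$.
\end{lemma}

\begin{proof}
The image of $B$ in the commutative algebra $A/J$ is hereditary, hence an ideal. So there is $w\in B_+$ congruent to $a^{1/2}$ modulo $J$. Put $m:=a+(w^2-a)_+$. Then $m$ is congruent to $a$ modulo $J$, and $w^2\leq m$ and $a\leq m$. By \cite[Lemma~1.4.4]{Pe}, these two inequalities imply that
\[
y_n:=w\,(m+1/n)^{-1/2}a^{1/2}
\]
converges in norm. Its limit $y$ lies in $\overline{BA}$, satisfies $y^*y\leq a$, and is congruent to $a^{1/2}$ modulo $J$. Put $c:=a-y^*y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
By Lemmas~\ref{lem:lift} and~\ref{lem:exact} with $B=A_b$, every positive element of $\id b$ is a sum of two elements $a_j\ex b$. Apply Lemma~\ref{lem:dictionary}.
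\end{proof}

\subsection{Proof of the strict Positivstellensatz}

The second assertion of the following lemma is the case of a unit in \cite[Lemma~3.13]{KR}.

\begin{lemma}\label{lem:defect}
Let $D$ be a unital $C^*$-algebra, and let $K$ be the ideal generated by the projections $1-vv^*$, where $v$ runs over the isometries of $D$.
\begin{enumerate}
\item For $d\in K_+$ and $\eps>0$ there are an isometry $v$ and an element $z\in(1-vv^*)D$ with $\|d-z^*z\|<\eps$.
\item The unit of $D/K$ is finite.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By (C4), $d$ is within $\eps$ of a sum $\sum_{j=1}^ny_j^*e_jy_j$, where $e_j=1-v_jv_j^*$ for isometries $v_j$. Put
\[
v:=v_1\cdots v_n,\qquad z:=\textstyle\sum_jv_1\cdots v_{j-1}e_jy_j .
\]
Since $e_jv_j=0$, we have $z^*z=\sum_jy_j^*e_jy_j$ and $v^*z=0$.

(2) Lift an isometry of $D/K$ to a contraction $w$. Apply (1) to $d=1-w^*w$ and $\eps=1$, and put $s:=vw+z$. Then $s^*s=w^*w+z^*z$ is invertible and congruent to $1$ modulo $K$. So $s(s^*s)^{-1/2}$ is an isometry congruent to $vw$. Every isometry of $D$ is unitary modulo $K$. Hence $v$ and $vw$ are unitary modulo $K$, and so is $w$.
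\end{proof}

The main step is the following absorption property.

\begin{proposition}\label{prop:absorb}
Assume condition \textup{(3)} of Theorem~\ref{thm:strict}. If $b\in A_+$ and $c\in J\cap\id b$ is positive, then $b\oplus c\precsim b$.
\end{proposition}

\begin{proof}
Put $B:=A_b$. By Lemma~\ref{lem:exact} and (C1) we may assume $c\in B\cap J$. Fix $0<\eps<\frac14$, and put
\[
a:=(b-\eps)_+,\qquad s:=b\,(\eps-b)_+,\qquad I:=\id s .
\]
Then $a,s\in B$ and $as=0$. By (C1) it suffices to prove $a\oplus(c-2\eps)_+\precsim b$.

\emph{Step 1: a projection modulo $I$.} In $A/I$ the spectrum of $b$ misses $(0,\eps)$. So the image $D$ of $B$ is a unital corner of $A/I$, possibly zero. Let $K\subseteq D$ be the ideal of Lemma~\ref{lem:defect}. We claim that $K$ is the image of $B\cap J$.

The quotient of $D$ by that image is commutative, so the image contains $K$. On the other hand, by (C5), $D/K$ is a corner of a quotient of $A$. Its unit is finite by Lemma~\ref{lem:defect}, so $D/K$ is commutative by hypothesis. By (I2), $B\cap J$ has no characters, so it maps to zero in $D/K$. This proves the claim.

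By Lemma~\ref{lem:defect}(1) there is a projection $q\in K$ such that the image of $c$ has norm less than $\eps$ modulo the ideal generated by $q$. Lift $q$ to a positive contraction $e\in B\cap J$, and put
\[
E:=\id{(e-\tfrac12)_+}\subseteq J .
\]
The ideal of $A/I$ generated by $q$ has preimage $E+I$. Therefore
\[
m:=e+(c-\eps)_+\ \in\ (E+I)\cap J\ =\ E+(I\cap J).
\]

\emph{Step 2: space for the error.} Choose a positive $d\in I\cap J$ congruent to $m$ modulo $E$. By (C5), $H:=A_s\cap J$ generates the ideal $I\cap J$. Lemma~\ref{lem:room} gives $r\in H_+$ such that $(d-\eps)_+\in\id r$ and such that $B':=B\cap r^\perp$ generates $\id B$. Since $r\in A_s$ and $as=0$, we have $a\in B'$.

Modulo $E+\id r$, the element $m$ has norm at most $\eps$. So do its positive summands $e$ and $(c-\eps)_+$. Hence
\begin{equation}\label{eq:in}
(e-\tfrac14)_+\in E+\id r,\qquad (c-2\eps)_+\in E+\id r .
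\end{equation}

\emph{Step 3: moving $e$ away from $r$.} Since $e\in J\cap\id{B'}$, Lemma~\ref{lem:exact} gives $x$ with $x^*x=e$ and $e':=xx^*\in B'\cap J$. By (C3), $(e'-\frac12)_+$ generates $E$, and \eqref{eq:in} holds with $e'$ in place of $e$.

\emph{Step 4: the cut.} Let $\varphi:[0,1]\to[0,1]$ be continuous, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,1]$. Put
\[
u:=\varphi(e'),\qquad b_0:=(1-u)a(1-u),\qquad b_1:=(e'-\tfrac12)_++r .
\]
Since $a,u\in B'$, we have $b_0\in B'$, so $b_0r=0$. Also $(1-u)(e'-\frac12)_+=0$. Thus $b_0$ and $b_1$ are orthogonal positive elements of $B$.

We have $b_1\in J$ and $\id{b_1}=E+\id r$. By \eqref{eq:in} for $e'$, this ideal contains $u$ and $(c-2\eps)_+$. Pure infiniteness of $J$ gives $uau\precsim b_1$ and $(c-2\eps)_+\precsim b_1$. Finally, $a\leq2b_0+2uau$. Using (C1) and (I1), we obtain
\[
a\oplus(c-2\eps)_+\ \precsim\ b_0\oplus b_1\oplus b_1\ \precsim\ b_0\oplus b_1\ \precsim\ b_0+b_1\ \precsim\ b.\qedhere
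\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Conditions (1) and (2) are equivalent by Lemma~\ref{lem:dictionary}.

Assume (3), and let $a\in\id b$ be positive. Write $a=y^*y+c$ as in Lemma~\ref{lem:lift}, with $B=A_b$. Then $a\precsim b\oplus c\precsim b$ by Proposition~\ref{prop:absorb}. This proves (2).

Assume (2). If $a,b\in J_+$ and $x_n^*bx_n\to a$, we may replace $x_n$ by $b^{1/l_n}x_n\in J$ with $l_n$ sufficiently large. So (2) holds within $J$. As $J$ has no characters, it is purely infinite.

Condition (2) also passes to quotients: first lift $b$, and then lift $a$ to a positive element of $\id b$. It remains to show that a non-abelian projection $p$ in an algebra satisfying (2) is infinite. Take $x\in pAp$ with $x^2=0$ and $\|x\|=1$, and put $b:=(p-2x^*x)_+$. Then $b\,xx^*=xx^*$, so $x\in\id b$. Since $p\leq b+2x^*x$, we get $p\in\id b$. By (2) and (C2), $p$ is equivalent to a projection in $A_b\subseteq pAp$. That projection is orthogonal to $(2x^*x-p)_+\neq0$, so it differs from $p$. Thus $p$ is infinite, which proves (3).

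Finally, let $A$ have real rank zero and let $J$ be purely infinite. Both properties pass to quotients, by \cite{BP} and (I2), so it suffices to consider a non-abelian projection $p\in A$. The hereditary subalgebra $pJp$ is nonzero, so it contains a nonzero projection \cite{BP}. That projection is infinite by (I1), and hence so is $p$.
\end{proof}

\subsection{Proof of the weak Positivstellensatz}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
The comparison criterion is Lemma~\ref{lem:dictionary}. Since $\ex$ implies $\precsim$, Theorem~\ref{thm:strict} shows that (wP) implies (sP) and that $J$ is then purely infinite. For the rest of the proof assume that $J$ is purely infinite, and let $a,b\in A_+$ with $a\in\id b$.

(1) If $A$ has no characters, then $J=A$, and $a\ex b$ by Lemma~\ref{lem:exact}.

Suppose that the ideals of $J$ satisfy the ascending chain condition. Then $J\cap\id b$ is generated by one positive element $d$, and even by $(d-\eps)_+$ for some $\eps>0$. Lemma~\ref{lem:room} gives a positive $r\in A_b\cap J$ such that $\id r=J\cap\id b$ and $B':=A_b\cap r^\perp$ generates $\id b$. By Lemma~\ref{lem:lift}, $a=y^*y+c$ with $yy^*\in B'$ and $0\leq c\in\id r$. By Lemma~\ref{lem:exact}, $c=z^*z$ with $zz^*\in A_r$. Then $y^*z=0$, so $x:=y+z$ satisfies $x^*x=a$. By (C5), $xx^*\in A_b$.

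(2) Assume (wP), and let $p,c$ be as in $(*)$. There is $x$ with $x^*x=p+c$ and $xx^*\in pAp$. Then $v:=xp$ is an isometry of $pAp$, and $z:=x(1-p)$ satisfies $z^*z=c$ and $v^*z=0$. The projection $e:=p-vv^*=v^*v-vv^*$ lies in $pJp$, and $z=ez$. Hence $c\in\id e$.

Conversely, assume $(*)$. Since $A$ has real rank zero, $A_a$ has an approximate unit consisting of an increasing sequence of projections \cite{BP}. Let $p_1,p_2,\ldots$ be its successive differences, starting with its first term, and put $a_n:=\sum_{j>n}4^{-j}p_j$. Then $A_{a_0}=A_a$, so by (C3) it suffices to prove $a_0\ex b$.

Starting from $B_0:=A_b$, we construct projections $q_n\in B_{n-1}$ equivalent to $p_n$ such that
\[
B_n:=B_{n-1}\cap q_n^\perp\quad\text{satisfies}\quad a_n\in\id{B_n}.
\]
Let $B:=B_{n-1}$ be given. Then $p_n,a_n\in\id B$. By Theorem~\ref{thm:strict}, (C4) and (C2), $p_n$ is equivalent to a projection $q\in B$. Put $I:=\id{B\cap q^\perp}$, so that $\id B=\id q+I$. Choose a positive $w\in\id q$ congruent to $a_n^{1/2}$ modulo $I$, and put $c:=a_n^{1/4}wa_n^{1/4}$. Then
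\[
c\in\id{p_n},\qquad cp_n=0,\qquad a_n-c\in I .
\]
Apply $(*)$ to $p_n$ and $c$, and transport the resulting projection under $q$. This gives a projection $e\leq q$ in $J$ with $c\in\id e$. By (I1) there are orthogonal projections $e_1,e_2\leq e$, both equivalent to $e$. Put $q_n:=q-e+e_1$, which is equivalent to $q$. Then $B_n$ contains $B\cap q^\perp$ and $e_2$, so $a_n\in I+\id e\subseteq\id{B_n}$. This completes the construction.

The $q_n$ are pairwise orthogonal and lie in $A_b$. Choose $v_n$ with $v_n^*v_n=p_n$ and $v_nv_n^*=q_n$. Then $x:=\sum_n2^{-n}v_n$ satisfies $x^*x=a_0$ and $xx^*\in A_b$.
\end{proof}

\subsection{Removing the denominator}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Assume (nP). For positive $a\in\id b$, the data $g=-a$ and $f_1=-b$ give $a\leq t^*bt$ for some $t$. Thus $a\precsim b$, and $J$ is purely infinite by Theorem~\ref{thm:strict}.

Suppose that $I_1\subsetneq I_2\subsetneq\cdots$ is a chain of ideals. Choose positive contractions $b_n\in I_{n+1}\setminus I_n$, and put $b:=\sum_n2^{-n}b_n$. The norms $\beta_n$ of $b$ modulo $I_n$ are positive and tend to $0$. But $b^{1/2}\leq t^*bt$ for some $t$, so $\beta_n^{1/2}\leq\|t\|^2\beta_n$ for all $n$. This is impossible.

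Conversely, assume the two conditions. Let $g\geq0$ on $F$, and define $b$ by \eqref{eq:b}. The chain condition gives $\delta>0$ with $\id b=\id{(b-\delta)_+}$. By Theorem~\ref{thm:weak}, $g_-=x^*x$ for some $x\in\overline{(b-\delta)_+A}$. Then $(b-\delta)_-x=0$, so $x^*bx\geq\delta g_-$. Hence $g+\delta^{-1}x^*bx\geq0$. Take its square root as $t_0$, and apply \eqref{eq:t} to $\delta^{-1/2}x$.
\end{proof}

\section{Verification of the examples}\label{sec:verification}

In each example we use that an ideal with no characters and with commutative quotient is the commutator ideal.

\begin{proof}[Verification of Example~\ref{ex:simple}]
The first two claims follow from Theorem~\ref{thm:weak}(1) and \eqref{eq:chain}. If $J$ is simple, the ideals of $A$ satisfy the ascending chain condition exactly when those of $A/J=C(X)$ do, that is, when $X$ is finite. Theorem~\ref{thm:free} gives the third claim. The algebra $C([0,1])$ has $J=0$, and $C([0,1],\Ot)$ is purely infinite by (I3). So both satisfy (wP), and neither satisfies the chain condition.
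\end{proof}

\begin{proof}[Verification of Example~\ref{ex:XY}]
Here $J=C_0(X\setminus Y,\Ot)$, which is purely infinite by (I3). The centre of $A$ contains $C(X)$, and the fibres $\C$ and $\Ot$ are simple. So the quotients of $A$ are its restrictions to closed subsets $Z\subseteq X$.

Suppose that a component $Z$ meets both $Y$ and $X\setminus Y$. For an isometry $v$ in the restriction to $Z$, the function $z\mapsto\|1-v(z)v(z)^*\|$ is continuous, takes values in $\{0,1\}$, and vanishes on $Z\cap Y$. So $v$ is unitary. The unit of this quotient is therefore finite but not abelian, and (sP) fails by Theorem~\ref{thm:strict}.

Suppose that there is no such component. Let $p$ be a non-abelian projection in the restriction to some $Z$. Then $p(z)\neq0$ for some $z\in Z\setminus Y$. The component of $z$ in $X$ misses $Y$ and is the intersection of the clopen neighbourhoods of $z$. By compactness, one such neighbourhood $U$ misses $Y$. Then $1_Up$ is a nonzero projection in the image of $J$. It is infinite by (I1) and (I2), and so is $p$. Theorem~\ref{thm:strict} gives (sP).

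The statement about two squares follows from Proposition~\ref{prop:two}.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:sequences}]
The algebra $A$ is an inductive limit of the algebras $M_2(\Ot)^n\oplus\C^2$. Purely infinite simple algebras have real rank zero, and this property passes to finite direct sums and inductive limits \cite{BP}. So $A$ has real rank zero. The ideal $J$ consists of the null sequences and is purely infinite by (I3). Theorem~\ref{thm:strict} gives (sP).

Let $p$ be the constant sequence $\operatorname{diag}(1,0)$, and let $c$ be the sequence $\operatorname{diag}(0,1/n)$. Since $M_2(\Ot)$ is simple, $\id p$ contains $J$, and hence contains $c$. Also $cp=0$. A projection $e\in J$ has only finitely many nonzero terms, so $c\notin\id e$. Thus $(*)$ fails, and so does (wP).
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Theorems~\ref{thm:strict} and~\ref{thm:free} describe all unital $C^*$-algebras that have strict, respectively denominator-free, certificates with one square per constraint. For the weak certificate, the comparison criterion of Theorem~\ref{thm:weak} holds in general, but we have obtained a structural description only in the classes listed there. It would be interesting to find a form of $(*)$ that is necessary and sufficient without any hypothesis on real rank. Since Proposition~\ref{prop:terms} excludes parameter-free terms, one may also ask for which algebras the witnesses can at least be chosen to depend continuously on the data.

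\end{document}
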